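\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Main Result}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bomega}{\boldsymbol\omega}
\newcommand{\aaa}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}

\title{The Flat and Sharp Minima of ReLU Networks:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

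\begin{abstract}
Laurent and von Brecht proved that a local minimum of a ReLU network with hinge loss lies either in a flat cell of parameter space or on a cell boundary. They also proved that sharp minima have positive loss, and that flat minima have zero loss for fully connected leaky networks with generic data. We give a short proof of all three statements under the original hypotheses. The maximum principle is replaced by a fact about affine functions of one variable, the perturbation estimates by a density argument, and the layer-by-layer algebra by one evaluation at a network of width one. We also show that the loss is never differentiable at a sharp minimum, and we extend the third statement to convolutional networks.
\end{abstract}

\section{Introduction}

Gradient methods train deep networks well, although the losses involved are neither convex nor smooth. Few results describe the local minima of such a loss at every depth and width. One of them is due to Laurent and von Brecht \cite{LvB}, and our aim is to show how little is needed to prove it.

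The result concerns networks with the nonlinearity $\sigma_\alpha(x)=\max(x,\alpha x)$, where $0\le\alpha\le1$. The case $\sigma:=\sigma_0$ is the ReLU. Training uses the binary or the multiclass hinge loss,
\begin{equation}\label{hinge}
\sigma(1-y\hat y)\qquad\text{or}\qquad\sum_{r\ne r_0}\sigma(1+\hat y_r-\hat y_{r_0}),
\end{equation}
with target $y\in\{-1,1\}$ or $r_0\in\{1,\dots,R\}$. Activation patterns cut parameter space into finitely many open \emph{cells} and a remainder $\N$. A cell is \emph{flat} if the loss $\Loss$ is constant on it. As in \cite{LvB}, we distinguish two kinds of local minima.
\begin{itemize}
\item \textbf{Type I (Flat):} those in the closure of a flat cell.
\item \textbf{Type II (Sharp):} those in $\N$ that are in the closure of no flat cell.
\end{itemize}
The statements to be proved are Corollary 1 and Main Results 1 and 2 (Theorems 2 and 3) of \cite{LvB}.

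\begin{result}[Laurent and von Brecht]
A cell that contains a local minimum or maximum is flat, so every local minimum has type I or type II. Minima of type II have positive loss.
\end{result}

\begin{result}[Laurent and von Brecht]
For a fully connected network with $\alpha>0$ and generic data, a local minimum has type I exactly when its loss is zero.
\end{result}

The original proof has three parts, and we replace the technical work in each.
\begin{itemize}
\item \textbf{Extrema in a cell.} In \cite{LvB} the loss is expanded into multilinear forms. The strong maximum principle gives constancy near the extremum, and an induction on degree spreads it over the cell. We get both conclusions at once from the fact that an affine function on $\R$ with a local minimum is constant.
\item \textbf{Zero loss implies type I.} In \cite{LvB} an adjacent flat cell is constructed with a hierarchy of bias perturbations, tuned by Lipschitz estimates. We observe that a zero of the loss is in the closure of an open set that meets only flat cells. No estimate is required.
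\item \textbf{Type I implies zero loss.} In \cite{LvB} two lemmas determine when each multilinear form vanishes, by removing the layers one at a time. We take the formula for the loss on the cell and substitute a network that uses one neuron per layer. This network need not belong to the cell, and the substitution directly gives the relation that generic data cannot satisfy.
\end{itemize}
Section 2 presents this argument. Section 3, on which it does not depend, adds two refinements.

The closest work is \cite{LvB} itself, which contains the only earlier proof of these results that we know. From it we keep the freezing of activations, the rescaling of the output layer, and the use of the biases to show that $\N$ is small. Lemma \ref{affine} below is folklore on multilinear polynomials; see for instance \cite{LLS}. Our substitution isolates one path in the familiar expansion of a network as a sum over paths \cite{CHM,SG}, and the same product of slopes appears at the end of the computation in \cite{LvB}. For the quadratic loss, Soudry and Carmon \cite{SC} study when differentiable minima have zero error, while Milne \cite{Milne} uses frozen losses and excludes non-trivial smooth maxima by a maximum principle. Hinz and van de Geer \cite{HG} exploit the fact that an $\ell^1$ loss is piecewise affine in the first layer, and section 3 uses the analogous fact for the biases. Complete proofs are in the appendix. They rely on none of these papers.

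\section{Global Structure of the Minima}

Take data $\xx^{(i)}\in\R^d$ with weights $\mu^{(i)}>0$, for $i\in[N]:=\{1,\dots,N\}$. A network with $L\ge1$ hidden layers starts from $\xx^{(i,0)}=\xx^{(i)}$ and computes
\[
\zz^{(i,\ell)}=W^{(\ell)}\xx^{(i,\ell-1)}+\bb^{(\ell)},\qquad
\xx^{(i,\ell)}=\sigma_\alpha(\zz^{(i,\ell)}),\qquad
\hat\yy^{(i)}=V\xx^{(i,L)}+\cc\in\R^R .
\]
Each $W^{(\ell)}$ is a linear function of its own parameter vector $\omega^{(\ell)}$, which allows for convolutions. The network is \emph{fully connected} if every $W^{(\ell)}$ ranges over all matrices of its size. The parameters
\[
\bomega=(\omega^{(1)},\dots,\omega^{(L)},V,\bb^{(1)},\dots,\bb^{(L)},\cc)
\]
range over a Euclidean space $\Omega$. We call $\bb^{(1)},\dots,\bb^{(L)},\cc$ the \emph{biases}.

To treat both criteria in \eqref{hinge} together, we index their terms by pairs $(i,\aaa)$, called \emph{hinges}. In the binary case $R=1$, and datum $i$ has one hinge, with $\aaa=-y^{(i)}$. In the multiclass case a datum of class $r_i$ has one hinge for each $r\neq r_i$, with $\aaa=\ee_r-\ee_{r_i}$. In both cases $\aaa\ne0$, and
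\[
\Loss(\bomega)=\sum_{(i,\aaa)}\mu^{(i)}\sigma(h_{i,\aaa}),\qquad
h_{i,\aaa}:=1+\langle\aaa,\hat\yy^{(i)}\rangle .
\]

\subsection{Freezing a Cell}

The \emph{pre-activations} are the numbers $z^{(i,\ell)}_k$ and $h_{i,\aaa}$. A \emph{cell} $\Omega_u$ is the set of parameters at which they have a prescribed list $u$ of non-zero signs, provided this set is not empty. Cells need not be connected. The set $\N$ consists of the parameters at which some pre-activation vanishes.

\begin{lemma}\label{dense}
Cells are open, and every point of $\Omega$ can be moved into a cell by an arbitrarily small change of its biases.
\end{lemma}

Fix a cell $\Omega_u$ and let $A_u$ be the set of hinges with $h_{i,\aaa}>0$ there. On this cell $\sigma_\alpha$ multiplies $\zz^{(i,\ell)}$ by a fixed diagonal matrix $\Lambda^{(i,\ell)}$, whose diagonal entries are $1$ or $\alpha$. Keeping these matrices, define for \emph{every} $\bomega\in\Omega$ the features $\ff^{(i,0)}=\xx^{(i)}$ and
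\begin{equation}\label{frozen}
\ff^{(i,\ell)}=\Lambda^{(i,\ell)}\big(W^{(\ell)}\ff^{(i,\ell-1)}+\bb^{(\ell)}\big),\qquad
P_u(\bomega)=\sum_{(i,\aaa)\in A_u}\mu^{(i)}\Big(1+\big\langle\aaa,V\ff^{(i,L)}+\cc\big\rangle\Big).
\end{equation}
The \emph{frozen loss} $P_u$ agrees with $\Loss$ on $\Omega_u$. A scalar parameter enters only one layer of \eqref{frozen}, it does so affinely, and all later layers are affine in their inputs. Hence $P_u$ is \emph{multi-affine}: it is affine in each coordinate when the others are fixed.

\begin{lemma}\label{affine}
A multi-affine function on $\R^n$ that has a local minimum or maximum is constant.
\end{lemma}

\subsection{Flat Cells and Zero Loss}

Main Result 2 needs the following condition on the data.

\begin{definition}[\cite{LvB}]
Let $\alpha>0$. The data are \textbf{rare} if there are a non-empty set $A$ of hinges and numbers $\lambda^{(i)}\in\{1,\alpha,\dots,\alpha^L\}$ such that
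\begin{equation}\label{rare}
\sum_{(i,\aaa)\in A}\mu^{(i)}\lambda^{(i)}\,\aaa\,(\xx^{(i)})^T=0
\qquad\text{and}\qquad
\sum_{(i,\aaa)\in A}\mu^{(i)}\lambda^{(i)}\,\aaa=0 .
\end{equation}
Otherwise they are \textbf{generic}.
\end{definition}

Definition 1 of \cite{LvB} writes \eqref{rare} row by row, using the indicators $\varepsilon^{(i,r)}$ of the events $(i,\ee_r-\ee_{r_i})\in A$.\footnote{The scalars $\varepsilon^{(i,r_i)}$ do not occur in those equations. The requirement in \cite{LvB} that the collection be non-zero must therefore refer to the other scalars, or else all data would be rare.} Let $\F$ be the union of the closures of the flat cells. It is closed, since there are finitely many cells.

\begin{theorem}[Flat and Sharp Minima]\label{main}\mbox{}
\begin{enumerate}[label=(\roman*)]
\item If a cell $\Omega_u$ contains a local minimum or maximum of $\Loss$, then $P_u\equiv P_u(0)$ on all of $\Omega$. In particular the cell is flat.
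\item If $\Loss(\bomega)=0$ then $\bomega\in\F$.
\item If the network is fully connected, $\alpha>0$ and the data are generic, then $\Loss=0$ on $\F$.
\end{enumerate}
\end{theorem}

The local minima in $\F$ are those of type I. By (i) all others lie in $\N$ and have type II, and by (ii) their loss is positive. This is Main Result 1, and adding (iii) gives Main Result 2.

The proof does not use the multilinear expansion in Theorem 1 of \cite{LvB}. To compare with it, put $G^{(i,L)}=V\Lambda^{(i,L)}$ and $G^{(i,\ell)}=G^{(i,\ell+1)}W^{(\ell+1)}\Lambda^{(i,\ell)}$. Unrolling \eqref{frozen}, as is done there, gives that expansion:
\[
P_u=\sum_{(i,\aaa)\in A_u}\mu^{(i)}\Big(\langle\aaa,G^{(i,1)}W^{(1)}\xx^{(i)}\rangle+\sum_{\ell=1}^L\langle\aaa,G^{(i,\ell)}\bb^{(\ell)}\rangle+\langle\aaa,\cc\rangle+1\Big).
\]
Its constant term, called $\phi^u_{L+2}$ in \cite{LvB}, is $P_u(0)$. So (i) also recovers the value that their Corollary 1 assigns to a flat cell.

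\section{Non-Differentiability and Convolutional Structure}

\textbf{Sharp Minima:} Membership in $\N$ does not by itself prevent differentiability. For example $0\in\N$, but near the origin all $h_{i,\aaa}$ are positive and $\hat\yy^{(i)}=\cc+O(|\bomega|^2)$, so $\Loss$ is differentiable at $0$. The description of sharp minima in \cite{LvB} as non-differentiable is nevertheless literally true.

\begin{theorem}[Sharp Minima Are Non-Differentiable]\label{kink}
At a type II local minimum the loss is not differentiable, even as a function of the biases alone.
\end{theorem}

The reason is that the loss is piecewise affine in all the biases jointly. A differentiable minimum can therefore be moved into a cell without changing its loss.

\medskip\noindent
\textbf{Convolutional Networks:} The proof of theorem \ref{main}(iii) needs control of only one row in each weight matrix. Say that the network has a \emph{wire} over $J\subset[d]$ if there are neurons $k_1,\dots,k_L$, one in each hidden layer, with two properties. Row $k_1$ of $W^{(1)}$ can be set to any vector supported on $J$, and for $\ell\ge2$ row $k_\ell$ of $W^{(\ell)}$ can be set to $\ee_{k_{\ell-1}}^T$. In a convolutional network, choose each $k_{\ell-1}$ in the receptive field of $k_\ell$ and use filters with one non-zero entry. This gives a wire over the input patch $J$ seen by $k_1$.

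\begin{theorem}[Networks with a Wire]\label{conv}
Suppose that $\alpha>0$, that the network has a wire over $J$, and that the data restricted to the coordinates in $J$ are generic. Then $\Loss=0$ on $\F$.
\end{theorem}

\section{Conclusion}

Each cell supplies a formula for the loss that is affine in every parameter and makes sense on the whole parameter space. A local extremum in the cell forces this formula to be constant everywhere. We may then evaluate it wherever the computation is easiest, and at a network of width one it gives the definition of rare data. Together with the density of the cells, this accounts for the classification of minima found by Laurent and von Brecht.

\newpage
\begin{center}{\Large\bf Appendix: Proofs}\end{center}

\section*{Proofs for section 2: Global Structure of the Minima}

\begin{lemma*}[Lemma \ref{dense}, restated]
Cells are open, and every point of $\Omega$ can be moved into a cell by an arbitrarily small change of its biases.
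\end{lemma*}
\begin{proof}
Pre-activations are continuous, so cells are open. Now fix all parameters except the biases. Each pre-activation is a non-constant affine function of one bias coordinate, whatever the values of the others: take $b^{(\ell)}_k$ for $z^{(i,\ell)}_k$, and any $c_r$ with $a_r\neq0$ for $h_{i,\aaa}$. It is therefore non-zero on an open dense set of biases. A finite intersection of open dense sets is dense.
\end{proof}

\begin{lemma*}[Lemma \ref{affine}, restated]
A multi-affine function $P$ on $\R^n$ that has a local minimum or maximum is constant.
\end{lemma*}
\begin{proof}
Use induction on $n$, the case $n=0$ being trivial. Replacing $P$ by $-P$ if needed, assume that $P\ge P(p,s)=m$ on an open neighborhood $B\times I$ of $(p,s)\in\R^{n-1}\times\R$. The affine function $P(p,\cdot)$ has a local minimum at $s$, so it is identically $m$. For each $t\in I$ the function $P(\cdot,t)$ thus has a local minimum at $p$, and by induction it is identically $m$. Hence for every $q$ the affine function $P(q,\cdot)$ equals $m$ on $I$, and so on $\R$.
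\end{proof}

\begin{theorem*}[Theorem \ref{main}, restated]
(i) If $\Omega_u$ contains a local extremum of $\Loss$, then $P_u\equiv P_u(0)$ on $\Omega$ and the cell is flat. (ii) If $\Loss(\bomega)=0$ then $\bomega\in\F$. (iii) For a fully connected network with $\alpha>0$ and generic data, $\Loss=0$ on $\F$.
\end{theorem*}
\begin{proof}
(i) The functions $\Loss$ and $P_u$ agree on the open set $\Omega_u$, so $P_u$ has a local extremum. Apply lemma \ref{affine}.

\smallskip
(ii) Let $U$ be the open set on which all $h_{i,\aaa}$ are negative. A cell that meets $U$ has $A_u=\emptyset$, so it is flat. By lemma \ref{dense} every point of $U$ is a limit of points in such cells, and thus $\overline U\subset\F$. If $\Loss(\bomega)=0$, then $\langle\aaa,\hat\yy^{(i)}\rangle\le-1$ for every hinge. Multiplying $(V,\cc)$ by $t>1$ makes every $h_{i,\aaa}\le1-t$, and so gives a point of $U$. Letting $t\to1$ shows that $\bomega\in\overline U$.

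\smallskip
(iii) Let $\Omega_u$ be flat. Its points are local minima, so $P_u$ is constant on $\Omega$ by (i). Given $\vv\in\R^R$, $\ww\in\R^d$ and $\beta\in\R$, let $\bomega^*$ be a parameter with
\[
W^{(1)}=\ee_1\ww^T,\qquad \bb^{(1)}=\beta\ee_1,\qquad W^{(\ell)}=\ee_1\ee_1^T\quad(2\le\ell\le L),\qquad V=\vv\ee_1^T,
\]
and all other biases zero. At $\bomega^*$ the recursion \eqref{frozen} gives $\ff^{(i,L)}=\lambda^{(i)}(\langle\ww,\xx^{(i)}\rangle+\beta)\,\ee_1$, where $\lambda^{(i)}:=\prod_{\ell}\Lambda^{(i,\ell)}_{11}\in\{1,\alpha,\dots,\alpha^L\}$ does not depend on $\vv,\ww,\beta$. Therefore
\begin{equation}\label{probe}
0=P_u(\bomega^*)-P_u(0)=\sum_{(i,\aaa)\in A_u}\mu^{(i)}\lambda^{(i)}\langle\aaa,\vv\rangle\big(\langle\ww,\xx^{(i)}\rangle+\beta\big).
\end{equation}
As $\vv,\ww,\beta$ are arbitrary, this is \eqref{rare} with $A=A_u$. The data are generic, so $A_u=\emptyset$. Thus $\Loss$ vanishes on $\Omega_u$, and by continuity on its closure.
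\end{proof}

This completes the proof of Main Results 1 and 2.

\section*{Proofs for section 3: Non-Differentiability and Convolutional Structure}

\begin{theorem*}[Theorem \ref{kink}, restated]
At a type II local minimum the loss is not differentiable as a function of the biases.
\end{theorem*}
\begin{proof}
Let $\bomega$ be a local minimum and $p$ its vector of biases. Let $g$ be the loss as a function of the biases, with the other parameters fixed as in $\bomega$. Then
\begin{equation}\label{cone}
g(p+q)=g(p)+K(q)\qquad\text{for all small }q,
\end{equation}
where $K$ is continuous and $K(tq)=tK(q)$ for $t\ge0$. Indeed, affine maps have this property at every point, as do maps that apply $\sigma_\alpha$ or $\sigma$ to some coordinates. The property passes to compositions, and $g$ is a composition of such maps, with the biases carried along as extra coordinates.

Suppose that $g$ is differentiable at $p$. Its gradient there is zero, so $K(q)=\lim_{t\downarrow0}(g(p+tq)-g(p))/t=0$ for all $q$. By \eqref{cone}, $g$ is constant near $p$. Lemma \ref{dense} now gives points in cells that converge to $\bomega$ and have the same loss. Once they enter an open neighborhood on which $\Loss\ge\Loss(\bomega)$, they are local minima too, and their cells are flat by theorem \ref{main}(i). Hence $\bomega\in\F$, and $\bomega$ does not have type II.
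\end{proof}

\begin{theorem*}[Theorem \ref{conv}, restated]
If $\alpha>0$, the network has a wire over $J$, and the data restricted to $J$ are generic, then $\Loss=0$ on $\F$.
\end{theorem*}
\begin{proof}
Let $\Omega_u$ be flat, so that $P_u$ is constant. Take any $\vv$ and $\beta$, and any $\ww$ supported on $J$. Choose $\bomega^*$ so that row $k_1$ of $W^{(1)}$ is $\ww^T$ and row $k_\ell$ of $W^{(\ell)}$ is $\ee_{k_{\ell-1}}^T$ for $\ell\geq2$. Put $\bb^{(1)}=\beta\ee_{k_1}$ and $V=\vv\ee_{k_L}^T$, and set the other biases to zero. Because the $\Lambda^{(i,\ell)}$ are diagonal, entry $k_L$ of $\ff^{(i,L)}$ is $\lambda^{(i)}(\langle\ww,\xx^{(i)}\rangle+\beta)$ with $\lambda^{(i)}=\prod_\ell\Lambda^{(i,\ell)}_{k_\ell k_\ell}$, whatever the other rows may be. So \eqref{probe} holds, and it gives \eqref{rare} for the restricted data with $A=A_u$. Thus $A_u=\emptyset$, and $\Loss=0$ on $\overline{\Omega_u}$.
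\end{proof}

\end{document}
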